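\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{On the Existence of Weak Majority Illusions:\\ A Proof by One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vote among one's friends and a vote in the whole population can have
different outcomes. Venema-Los, Christoff and Grossi proved that in every
nonempty finite simple graph, two opinions can be distributed so that this
happens to more than half of the agents, where a tie counts as an outcome of
its own. Their proof combines a lemma on majority colorings with a case
analysis of ties. We derive the theorem from one inequality, without the lemma
or the case analysis. The same inequality gives their theorem on plurality
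illusions with $k\geq 2$ opinions, and shows that the sizes of the opinion
groups can be required to differ by at most two.
\end{abstract}

\noindent\textbf{Keywords:} majority illusion, graph colorings, extremal
arguments.

\section{Introduction}\label{sec:intro}

Someone who wants to predict a vote between two options might simply poll
their friends. The poll has three possible outcomes: red wins, blue wins, or
there is a tie. If the real vote has another outcome, the person is under
\emph{weak-majority illusion}. Figure~\ref{fig:triangles} shows two opinion
distributions on a network of six agents. On the left the vote is tied, and
four agents correctly predict this. On the right red wins, but all four red
agents expect a tie, so most of the population is mistaken.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
  r/.style={circle,draw,fill=red!35,minimum size=6mm,inner sep=0pt},
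  b/.style={circle,draw,fill=blue!25,minimum size=6mm,inner sep=0pt}]
\node[r] (a1) at (0,0) {r};   \node[r] (a2) at (1.2,0) {r};
\node[b] (a3) at (0.6,1) {b};
\node[b] (b1) at (2.2,0) {b}; \node[b] (b2) at (3.4,0) {b};
\node[r] (b3) at (2.8,1) {r};
\node[r] (c1) at (6.5,0) {r}; \node[r] (c2) at (7.7,0) {r};
\node[b] (c3) at (7.1,1) {b};
\node[r] (d1) at (8.7,0) {r}; \node[b] (d2) at (9.9,0) {b};
\node[r] (d3) at (9.3,1) {r};
\draw (a1)--(a2)--(a3)--(a1); \draw (b1)--(b2)--(b3)--(b1);
\draw (c1)--(c2)--(c3)--(c1); \draw (d1)--(d2)--(d3)--(d1);
\end{tikzpicture}
\caption{Two colorings of a pair of triangles. Two agents are under
weak-majority illusion on the left, and four on the right.}
\label{fig:triangles}
\end{figure}

The main theorem of Venema-Los, Christoff and Grossi
\cite[Theorem~1]{VCG25} says that every finite undirected network without
loops has an opinion distribution that misleads most agents in this sense.
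This paper gives a simpler proof of that theorem.

\paragraph{Related work}
The term majority illusion is due to Lerman, Yan and Wu \cite{LYW16}. For the
strict notion, in which neither outcome may be a tie, Grandi et al.\
\cite{Grandi23} and Schierreich and Schlotter \cite{SS26} analyze how hard it
is to recognize the networks that admit an illusion. Directed networks are
considered in \cite{Broersma25}, and large random networks in \cite{VCDG26}.

The only earlier proof of the theorem that we know is the original one, which
is the same in the conference paper \cite{VCG23} and the journal paper
\cite{VCG25}. It starts from a coloring with as many red--blue edges as
possible. A lemma, credited to Lov\'asz \cite{Lovasz66}, shows that this is a
\emph{weak majority coloring}: no agent shares its color with more than half
of its neighbors. That is not yet enough, as the left coloring in
Figure~\ref{fig:triangles} shows. The proof therefore distinguishes three
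cases, according to whether the global vote is tied and, if so, how many
agents see a tie. In the last case it builds a second coloring, checks that
this coloring is again optimal, applies the lemma again, and returns to the
first case.

We keep two ideas from that proof: the classical comparison of an extremal
coloring with those that differ from it at one node, and the focus on agents
who hold a winning color. Our objective is a cut function with weights of both
signs, a kind of function familiar from Hopfield's work \cite{Hopfield82}.
Optimizing over almost equal parts, as we do in Section~\ref{sec:general}, is
also an established device. It is used in Alon's bound for majority domination
(see \cite{BHHM95}) and by Auletta et al.\ \cite{Auletta15} for majority
dynamics.

\paragraph{Contribution and outline}
Our contribution is the choice of objective. From the number of red--blue
edges we subtract $1/n$ times the number of all red--blue pairs, where $n$ is
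the number of agents. \emph{Every} maximizer then misleads most agents, and
one inequality shows this whether or not there are ties.
Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main}
contains the proof (Theorem~\ref{thm:main}). Section~\ref{sec:general}, which
is not needed for the main result, extends the argument to $k\geq2$ colors
with class sizes differing by at most two (Theorem~\ref{thm:plurality}).
Neither proof relies on any cited result.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{VCG25}. A graph $G=\langle V,E\rangle$ is always
finite and simple (undirected, without loops or multiple edges), with
$n=|V|\geq1$ nodes, also called agents. It may be disconnected and may have
isolated nodes. The neighbors of $i$ form the set $N_i$, so $i\notin N_i$.
A $2$-coloring gives each agent $i$ a color
$c_i\in\{\mathit{red},\mathit{blue}\}$, and an edge is \emph{dichromatic} if
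its ends have different colors. For $S\subseteq V$, the outcome $M_S$ is the
more frequent color in $S$, or $\mathit{tie}$ if both are equally frequent. In
particular, $M_\emptyset=\mathit{tie}$.

\begin{definition}[weak-majority illusion \cite{VCG25}]
Agent $i$ is under \emph{weak-majority illusion} (\texttt{w} illusion) when
$M_{N_i}\neq M_V$. A coloring with more than $n/2$ such agents is a
\emph{Majority-weak-majority illusion} (\texttt{Mw} illusion).
\end{definition}

The \emph{lead} of $i$'s color in $S$ is the integer
\[
  \ell_i(S)=|\{j\in S: c_j=c_i\}|-|\{j\in S: c_j\neq c_i\}|.
\]
Thus $i$ is under \texttt{w} illusion exactly when $\ell_i(N_i)$ and
$\ell_i(V)$ have different signs, the three signs being $+$, $0$ and $-$.

\section{Illusions in All Networks}\label{sec:main}

\begin{theorem}[{\cite[Theorem~1]{VCG25}}]\label{thm:main}
Every nonempty finite simple graph has a $2$-coloring in which more than half
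of the agents are under \texttt{w} illusion.
\end{theorem}

\begin{proof}
Choose a $2$-coloring that maximizes $D-RB/n$, where $D$ is the number of
dichromatic edges, and $R$ and $B$ are the numbers of red and blue agents.
Swapping the color of an agent $i$ adds $\ell_i(N_i)$ to $D$ and
$\ell_i(V)-1$ to $RB$ (for red $i$, say, $(R-1)(B+1)-RB=R-B-1$). By
maximality, $\ell_i(N_i)\leq(\ell_i(V)-1)/n$, so
\begin{equation}\label{eq:key}
  \ell_i(N_i)<\frac{\ell_i(V)}{n}\leq 1 .
\end{equation}
Hence the integer $\ell_i(N_i)$ is at most $0$, and the two leads are not both
$0$. Every agent with $\ell_i(V)\geq0$ is therefore under \texttt{w} illusion.
The remaining agents hold a strict minority color, so there are fewer than
$n/2$ of them.
\end{proof}

\begin{example}
Both colorings in Figure~\ref{fig:triangles} attain the largest possible value
$D=4$, so $D$ alone cannot tell which one is an \texttt{Mw} illusion. Our
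objective equals $4-\frac96$ on the left and $4-\frac86$ on the right, so it
prefers the illusion.
\end{example}

\begin{remark}[Why ties need no separate treatment]
The product $RB$ is the value that $D$ would take in the complete graph. A
swap therefore compares the lead of $i$'s color among its neighbors with its
lead $\ell_i(V)-1$ among all \emph{other} agents. The missing unit is $i$'s
own vote. It makes the first inequality in \eqref{eq:key} strict, which
excludes a simultaneous local and global tie.
\end{remark}

\section{Generalization to Plurality Illusions}\label{sec:general}

The proof above involves only two colors at a time, and it needs
\eqref{eq:key} only for agents who hold a winning color. This allows us both
to add colors and to restrict the colorings over which we maximize.

Fix a set of $k\geq2$ colors. A $k$-coloring divides $V$ into $k$ color
classes, some of which may be empty. For $S\subseteq V$, let $P_S$ be the set
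of colors of maximum frequency in $S$.

\begin{definition}[weak-plurality illusion \cite{VCG25}]
Agent $i$ is under \emph{weak-plurality illusion} when $P_{N_i}\neq P_V$.
\end{definition}

For $k=2$ this is the \texttt{w} illusion. Call a $k$-coloring \emph{nearly
balanced} if any two of its $k$ classes differ in size by at most two. Without
this requirement, the next result is \cite[Theorem~3]{VCG25}.

\begin{theorem}\label{thm:plurality}
For every $k\geq2$, every finite simple graph with $n\geq1$ agents has a
nearly balanced $k$-coloring in which more than $n/k$ agents are under
weak-plurality illusion.
\end{theorem}

\begin{proof}
Let $Q$ count the unordered pairs of agents with different colors. Nearly
balanced $k$-colorings exist, and we choose one among them that maximizes
$D-Q/n$. Take an agent $i$ with $c_i\in P_V$, and let $b$ be a color that is
least frequent in $V$ among those other than $c_i$. Recoloring $i$ with $b$
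keeps the coloring nearly balanced. Indeed, if all class sizes were equal,
they now differ by at most two. Otherwise, they all stay between the previous
minimum and maximum.

Let $\ell(S)$ be the number of agents in $S$ with color $c_i$ minus the number
with color $b$, before the recoloring. The recoloring adds $\ell(N_i)$ to $D$
and $\ell(V)-1$ to $Q$, so maximality again gives
$\ell(N_i)<\ell(V)/n\leq1$. Thus $\ell(N_i)\leq0$, and $\ell(N_i)$ and
$\ell(V)$ are not both $0$. If $P_{N_i}=P_V$, this set contains $c_i$, and
then also $b$, because $\ell(N_i)\leq0$. That would make both $\ell(N_i)$ and
$\ell(V)$ equal to $0$. Hence $P_{N_i}\neq P_V$.

So every agent whose color lies in $P_V$ is under weak-plurality illusion.
There are more than $n/k$ such agents: either a largest class has more than
$n/k$ members, or all classes have the same size and all $n$ agents qualify.
\end{proof}

\begin{remark}
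For $k=2$, Theorem~\ref{thm:plurality} gives an \texttt{Mw} illusion with
$|R-B|\leq2$. This bound cannot be lowered. In an edgeless graph of even
order, $|R-B|\leq1$ forces a global tie, and then no agent is mistaken. Nor can
the bound always be met by a weak majority coloring, the kind of coloring
produced in \cite{VCG25}. In a star with at least four leaves, such a coloring
gives every leaf the color opposite to the center's, so $|R-B|\geq3$.
\end{remark}

\section{Conclusion and Outlook}

\paragraph{Conclusions}
The existence of \texttt{Mw} illusions in all nonempty finite simple graphs
follows from the optimality condition \eqref{eq:key} for $D-RB/n$. Like the
original proof, ours is an elementary extremal argument, but the extra term
removes the coloring lemma, the three cases and the second coloring. The same
computation yields nearly balanced colorings in which more than $n/k$ agents
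are under weak-plurality illusion, for every $k\geq2$.

\paragraph{Future work}
The fraction $1/k$ in Theorem~\ref{thm:plurality} comes from counting only the
agents who hold a winning color. We leave open the best fraction that nearly
balanced colorings can guarantee when $k\geq3$.

\begin{thebibliography}{99}

\bibitem{VCG25}
M.~Venema-Los, Z.~Christoff and D.~Grossi.
On the graph theory of majority illusions: theoretical results and
computational experiments.
\emph{Autonomous Agents and Multi-Agent Systems} 39(2), Article 39, 2025.
arXiv:2304.02258.

\bibitem{LYW16}
K.~Lerman, X.~Yan and X.-Z.~Wu.
The ``majority illusion'' in social networks.
\emph{PLoS ONE} 11(2), e0147617, 2016.

\bibitem{Grandi23}
U.~Grandi, L.~Kanesh, G.~Lisowski, R.~Sridharan and P.~Turrini.
Identifying and eliminating majority illusion in social networks.
In \emph{Proceedings of AAAI}, 2023.

\bibitem{SS26}
\v{S}.~Schierreich and I.~Schlotter.
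What makes majority illusion easy to detect?
arXiv:2606.04260, 2026.

\bibitem{Broersma25}
N.~Broersma.
\emph{Extending the Graph Theory of Majority Illusions}.
Master's thesis, University of Groningen, 2025.

\bibitem{VCDG26}
M.~Venema-Los, Z.~Christoff, S.~Donderwinkel and D.~Grossi.
Majority illusions in large random networks.
arXiv:2607.22132, 2026.

\bibitem{VCG23}
M.~Venema-Los, Z.~Christoff and D.~Grossi.
On the graph theory of majority illusions.
In \emph{Multi-Agent Systems (EUMAS 2023)}, LNCS 14282, pp.~17--31.
Springer, 2023.

\bibitem{Lovasz66}
L.~Lov\'asz.
On decomposition of graphs.
\emph{Studia Scientiarum Mathematicarum Hungarica} 1, 237--238, 1966.

\bibitem{Hopfield82}
J.~J.~Hopfield.
Neural networks and physical systems with emergent collective computational
abilities.
\emph{Proceedings of the National Academy of Sciences} 79(8), 2554--2558,
1982.

\bibitem{BHHM95}
I.~Broere, J.~H.~Hattingh, M.~A.~Henning and A.~A.~McRae.
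Majority domination in graphs.
\emph{Discrete Mathematics} 138, 125--135, 1995.

\bibitem{Auletta15}
V.~Auletta, I.~Caragiannis, D.~Ferraioli, C.~Galdi and G.~Persiano.
Minority becomes majority in social networks.
In \emph{Proceedings of WINE}, 2015. arXiv:1402.4050.

\end{thebibliography}
\end{document}
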